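# Sparse Excess Risk Bounds for Stochastic Exponentially Concave Optimization: Rate 1/T from One Gradient per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a high probability sparsity oracle inequality for stochastic optimization of $\alpha$-exp-concave losses on a compact convex subset of $\mathbb R^d$. The learner sees one subgradient of each of $T$ independent losses. For all $s$ simultaneously, its risk exceeds that of the best $s$-sparse point by $O\big((s\log(2d)+\Lambda\log(2/\delta))/(\alpha T)\big)$ with probability $1-\delta$. Here $\Lambda\le\log(2+d)$ always, and $\Lambda\le\log(2+\alpha GD)$ for $G$-Lipschitz losses on a domain of diameter $D$. The bound has no $\log T$ factor, and it needs no smoothness, gradient bound or eigenvalue condition. A lower bound shows that the rate is optimal up to a constant for $s\le d^{1-\gamma}$, with $\gamma>0$ fixed, even among methods that see the entire losses. The main tool is a procedure that finds the shape of a near-optimal level set of the risk, at a cost inversely proportional to the level.

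**Keywords:** stochastic optimization, exp-concavity, sparsity, oracle inequalities

## 1. Introduction

This paper concerns the problem

$$\min_{w\in\mathcal W}\ \mathcal L(w)=\mathbb E[\ell(w;\xi)],$$

where $\mathcal W\subset\mathbb R^d$ is compact and convex, the law of $\xi$ is unknown, and every $\ell(\cdot;\xi)$ is $\alpha$-exp-concave. The learner obtains one subgradient from each of $T$ independent samples and returns $\widehat w\in\mathcal W$. We seek high probability bounds on $\mathcal L(\widehat w)-\mathcal L(u)$, where $u$ is the risk minimizer or another comparator.

Mahdavi, Zhang and Jin (2015) analyzed the averaged Online Newton Step of Hazan et al. (2007). For $G$-Lipschitz losses on a domain of diameter $D$, they obtained excess risk

$$O\left(\frac{d\log T+\log(1/\delta)}{\beta T}\right),\qquad \frac1\beta\asymp\frac1\alpha+GD. \tag{1}$$

They asked whether $\log T$ can be removed, and whether $d$ can be replaced by the sparsity of the solution.

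Progress on the first question has come from empirical risk minimization under extra assumptions. Koren and Levy (2015) proved the rate $d/T$ in expectation for smooth losses. Mehta (2017) boosted such bounds to $d\log(1/\delta)/T$ with high probability. Puchkin and Zhivotovskiy (2023) reached $(d+\log(1/\delta))/T$ for losses that are strongly convex and Lipschitz in a common data-dependent seminorm. These methods use the whole loss functions. Recent gradient methods are faster than the Online Newton Step but keep its logarithm (Mhammedi and Gatmiry, 2023; Wang et al., 2025).

For the second question, efficient sparse methods are known under strong convexity or related growth conditions (Agarwal et al., 2012; Gaillard and Wintenberger, 2018). Without such conditions, one can apply an aggregation theorem (Gaillard and Wintenberger, 2018; van der Hoeven et al., 2023) to a $1/T$-net of the sparse vectors. For Lipschitz losses this gives $s\log(dT)/T$, the best general bound we know of. Sparse rates without $\log T$ are known in special models, such as Gaussian regression (Rigollet and Tsybakov, 2011) and the estimation of discrete distributions (Mourtada, 2025).

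We answer both questions with one algorithm, in the oracle model of (1) and without its Lipschitz assumption. The term $d\log T/\beta$ becomes $s\log(2d)/\alpha$. The $\log T$ in the net argument is the price of covering all of $\mathcal W$ at resolution $1/T$. We first find a smaller body, together with a central ellipsoid in it on which the risk is nearly optimal. Moving every candidate slightly toward the center then makes a relative resolution of $d^{-O(1)}$ sufficient for every $T$. The same move keeps the queries away from the boundary, which removes the need for a gradient bound.

**Organization** Section 2 gives the setting, the algorithm and the main theorems. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists what remains open. Three short proofs are in the appendix.

## 2. The Algorithm and Main Results

We write $\|u\|_0$ for the number of nonzero coordinates of $u$. Logarithms are natural unless a base is shown. A convex body is a compact convex set with nonempty interior. All selections made by the oracle or the algorithm are taken to be measurable.

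### 2.1. Definitions and Assumptions

**Definition 1** *A function $f:\mathcal W\to(-\infty,\infty]$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\mathcal W$.*

We assume the following.

(I) **Exp-concavity** Every $\ell(\cdot;\xi)$ is $\alpha$-exp-concave and is finite on the relative interior of $\mathcal W$.

(II) **Well-posedness** The loss is measurable, it is integrable at each relative interior point, and $\mathcal L$ has a minimizer $w_*\in\mathcal W$.

(III) **Oracle** In round $t$ the learner names a relative interior point and receives a subgradient of $\ell(\cdot;\xi_t)$ there. It learns nothing else about the i.i.d. samples $\xi_t$.

Let $B\in[0,\infty]$ be the supremum of $|\langle g,u-v\rangle|$ over all possible oracle answers $g$ and all $u,v\in\mathcal W$. Put

$$\Lambda=\log\big(2+\min\{d,\alpha B\}\big).$$

In the setting of (1) we have $B\le GD$. We allow $B=\infty$, and the algorithm does not use $B$.

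In the algorithm and its analysis we make two normalizations. We take $\alpha=1$, by multiplying the loss by $\alpha$. We also take $\mathcal W$ to be a convex body, by passing to coordinates on its affine hull (a single point needs no algorithm). Theorems 1–3 are stated without these normalizations.

The first lemma is a variant of Hazan et al. (2007, Lemma 3) and is proved in Appendix A.1.

**Lemma 1** *Let $g$ be a subgradient of a $1$-exp-concave $f$ at an interior point $x$. Let $u\in\mathcal W$ and $a=\langle g,u-x\rangle$.*

*(a) $e^{f(x)-f(u)}\le1-a$. In particular $a\le1$.*

*(b) If $|a|\le b$ and $b\ge1$, then $f(u)-f(x)\ge a+a^2/(4b)$.*

*(c) If $\mathcal W$ contains the ball of radius $r$ about $x$ in a norm $\|\cdot\|$, then $|\langle g,h\rangle|\le\|h\|/r$ for all $h$.*

By (c), subgradients at a fixed interior point are bounded. Hence $\mathcal L$ is well defined on $\mathcal W$ with values in $(-\infty,\infty]$. Moreover, the mean $\mu_x$ of the oracle's answer at $x$ is a subgradient of $\mathcal L$ at $x$.

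For a convex body $K$, let $c_K$ and $\Sigma_K$ be the mean and covariance of the uniform distribution on $K$. Define

$$\|h\|_K^2=\tfrac{d}{d+2}\,h^\top\Sigma_K^{-1}h,\qquad \mathbb B_K(r)=\{x:\|x-c_K\|_K\le r\},$$

and fix a basis $f_1,\dots,f_d$ that is orthonormal for $\|\cdot\|_K$.

**Lemma 2** *(a) (Kannan et al., 1995) $\mathbb B_K(1)\subseteq K\subseteq\mathbb B_K(d)$.*

*(b) (Grünbaum, 1960) Every closed half-space containing $c_K$ contains at least a fraction $1/e$ of the volume of $K$.*

### 2.2. Localized Aggregation Algorithm

The basic operation is a *probe* of a convex body $K\subseteq\mathcal W$, with level $\varepsilon$ and batch size $n$. Put $r=1/(4d)$. Query each of the $2d$ *test points* $x=c_K\pm rf_l$ exactly $n$ times. From the answers $g_1,\dots,g_n$ at $x$, form the convex function

$$Q_x(u)=\frac1n\sum_{t=1}^n\left(\langle g_t,u-x\rangle+\frac{\langle g_t,u-x\rangle^2}{16d}\right).$$

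The probe returns

$$K'=\{u\in K:\ Q_x(u)\le2\varepsilon\text{ for every test point }x\}.$$

We call the probe *quiet* if $K'\supseteq\mathbb B_K(2r)$.

The algorithm also takes compact *models* $U_1,\dots,U_M\subseteq\mathcal W$, with positive weights $\pi_j$ of sum at most one. For sparsity, there is one model for each $J\subseteq\{1,\dots,d\}$:

$$U_J=\{u\in\mathcal W:\operatorname{supp}u\subseteq J\},\qquad \pi_J=e^{-1}d^{-|J|}. \tag{2}$$

These weights sum to $(1+1/d)^d/e\le1$. The parameters are

$$\Gamma=\log\frac{1200d^4}{\delta},\qquad \Delta=\frac{9000d^4\Gamma}{T},\qquad \theta=(6d)^{-8},\qquad \tau=(6d)^{-11}.$$

---

**Algorithm 1** Localized Aggregation

1. **Localize.** If $\Delta\ge1$, set $K=\mathcal W$ and go to Step 2. Otherwise start from $\mathcal W$ and run stages $i=\lceil\log_2(1/\Delta)\rceil,\dots,1,0$. Stage $i$ consists of $N=33d^2$ probes with
$$\varepsilon_i=2^i\Delta,\qquad n_i=\lceil21d(\Gamma+2i)/\varepsilon_i\rceil.$$
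Each probe is applied to the output of the previous one. Let $K$ be the input of the first quiet probe of stage $0$. If there is none, or if some output has empty interior, end this step with $K=\mathcal W$.

2. **Discretize.** Add the model $U_0=\mathcal W$ with $\pi_0=1$. Partition space into half-open cubes of side $\tau$, in the coordinates with origin $c_K$ and basis $f_1,\dots,f_d$. For each $j$ and each cube meeting $U_j\cap K$, choose a point $v$ in the intersection and create the *expert* $z=(1-\theta)v+\theta c_K$. Divide $\pi_j$ equally among the experts of model $j$. Normalize the weights to a probability vector $\omega_1$.

3. **Aggregate.** For $t=1,\dots,\lceil T/2\rceil$, query $w_t=\sum_z\omega_t(z)z$, receive $g_t$, and set
$$\omega_{t+1}(z)=\omega_t(z)\big(1-\tfrac12\langle g_t,z-w_t\rangle\big).$$

**return** the average $\widehat w$ of the points $w_t$ of Step 3.

---

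Step 1 is a stochastic relative of shallow-cut rounding (Grötschel et al., 1988), and Agarwal et al. (2011) used noisy cutting planes for bandit optimization. Step 3 is the Prod update (Cesa-Bianchi et al., 2007), in the form that Orseau et al. (2017) used for the logarithmic loss. The principle that localization removes a logarithm of the sample size goes back to Le Cam (1973). Our contribution is to carry out that localization for arbitrary exp-concave losses from single gradients.

**Theorem 1** *Assume (I)–(III) and let $\delta\in(0,1)$. Algorithm 1 with the models (2) makes at most $T$ queries. With probability at least $1-\delta$,*

$$\mathcal L(\widehat w)\le\inf_{u\in\mathcal W}\left\{\mathcal L(u)+\frac{60\|u\|_0\log(6d)}{\alpha T}\right\}+\frac{C\Lambda\log(2/\delta)}{\alpha T},$$

*where $C$ is an absolute constant.*

The lower bound applies also to randomized learners that observe the samples themselves.

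**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $1\le s\le d$, $\alpha>0$, $b_0\in[1,\infty]$, $\delta\in(0,1/10]$, and $T\ge\max\{s^2\log(ed/s),\log(1/\delta)\}$. There are a domain and an $\alpha$-exp-concave loss with $\alpha B\le b_0$ such that, for every learner, some distribution with $\|w_*\|_0\le s$ gives*

$$\mathcal L(\widehat w)-\mathcal L(w_*)\ge c\,\frac{s\log(ed/s)+\log(2+\min\{d,b_0\})\log(1/\delta)}{\alpha T}$$

*with probability greater than $\delta$.*

We make three comments. First, the two rates agree when $s\le d^{1-\gamma}$ for a fixed $\gamma>0$, including their dependence on the confidence and on the gradient range. The algorithm does not need to know $s$, and the comparator need not minimize the risk.

Second, $\Lambda/\alpha=O(1/\beta)$. So for $T\ge\max\{d,2\}$, Theorem 1 is within a constant of (1) or better, even for a dense minimizer. Against the net bound $s\log(dT)/T$, the gain appears when $T$ is superpolynomial in $d$ or the gradients are large.

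Third, Theorem 1 covers the portfolio loss $-\log\langle w,\xi\rangle$ on the simplex with no lower bound on the price relatives. It gives the rate $(s+\log(2/\delta))\log(2d)/T$ against the best portfolio of $s$ assets.

## 3. Generalization of Localized Aggregation

We prove a more general statement with explicit constants. Say that a model has *$k$ parameters and degree $q\ge1$* if it is contained in the image of a polynomial map $\mathbb R^k\to\mathbb R^d$ of degree at most $q$. It need not be convex.

**Theorem 3** *Assume (I)–(III), and let $U_j$ have $k_j$ parameters and degree $q_j$. Put*

$$\kappa_j=14k_j\log(6dq_j)+\log(1/\pi_j),\qquad b=\min\{\alpha B,(6d)^9\}.$$

*Algorithm 1 makes at most $T$ queries, and with probability at least $1-\delta$,*

$$\mathcal L(\widehat w)\le\inf_{j}\inf_{u\in U_j}\left\{\mathcal L(u)+\frac{4\kappa_j}{\alpha T}\right\}+\frac{45\log(e+b)\log(2/\delta)}{\alpha T}.$$

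*The infimum includes $j=0$, with $k_0=d$ and $q_0=1$.*

Passing to the affine hull does not increase $d$, $k_j$ or $q_j$, so the normalizations of Section 2.1 lose nothing. Define the level sets

$$S(\varepsilon)=\{u\in\mathcal W:\mathcal L(u)\le\mathcal L(w_*)+\varepsilon\}.$$

The proof rests on the following guarantee for Step 1, which we establish in Section 3.2.

**Theorem 4** *Step 1 makes at most $T/2$ queries. For each fixed $u\in S(\Delta)$, with probability at least $1-\delta/2$,*

$$u\in K\qquad\text{and}\qquad\mathbb B_K\big(1/(4d^2)\big)\subseteq S(15d^3\Delta). \tag{3}$$

Theorem 4 does not bound the risk on all of $K$. A point of $K$ very close to $u$ may even have infinite risk. The shift toward $c_K$ in Step 2 deals with this.

**Lemma 3** *(a) Every expert $z$ of model $j$ has $\omega_1(z)\ge e^{-\kappa_j}/2$.*

*(b) If $u\in U_j$ and (3) holds, some expert $z$ of model $j$ has $\mathcal L(z)\le\mathcal L(u)+\log(2/\delta)/T$.*

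**Proof** Part (a) is a counting argument, given in Appendix A.2. For (b), let $v$ be the point chosen for model $j$ in the cube containing $u$. Its expert can be written as

$$z=(1-\theta)u+\theta y,\qquad y=c_K+\frac{1-\theta}{\theta}(v-u).$$

We have $\|y-c_K\|_K\le\tau\sqrt d/\theta\le1/(4d^2)$. Convexity, (3) and $\mathcal L(w_*)\le\mathcal L(u)$ give

$$\mathcal L(z)\le\mathcal L(u)+15d^3\theta\Delta.$$

Since $\Gamma\le11d\log(2/\delta)$ and $15\cdot9000\cdot11<6^8$, the last term is at most $\log(2/\delta)/T$. ∎

The next lemma analyzes Step 3 and is proved in Section 3.1.

**Lemma 4** *Condition on Steps 1 and 2, and fix an expert $z$. With probability at least $1-\delta/2$,*

$$\mathcal L(\widehat w)-\mathcal L(z)\le\frac{4\log(1/\omega_1(z))+40\log(e+b)\log(2/\delta)}{T}.$$

**Proof of Theorem 3** The number of queries is at most $\lfloor T/2\rfloor+\lceil T/2\rceil=T$. Let $F$ be the double infimum in the theorem. The choice $j=0$, $u=w_*$ gives

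$$F\le\mathcal L(w_*)+\frac{56d\log(6d)}T<\mathcal L(w_*)+\Delta.$$

For $\eta>0$, fix a deterministic pair $(j,u)$ with $u\in U_j$ and $\mathcal L(u)+4\kappa_j/T\le F+\eta$. If $\eta$ is small enough, then $u\in S(\Delta)$, so (3) holds with probability at least $1-\delta/2$.

On this event, apply Lemma 4 to the expert from Lemma 3(b), which is determined before Step 3. By Lemma 3(a), with probability at least $1-\delta$,

$$\mathcal L(\widehat w)\le F+\eta+\frac{4\log2+\log(2/\delta)+40\log(e+b)\log(2/\delta)}{T}.$$

The numerator is at most $45\log(e+b)\log(2/\delta)$. The algorithm does not depend on $\eta$, so we may let $\eta\downarrow0$. ∎

**Proof of Theorem 1** The model $U_J$ has $|J|$ parameters and degree one, so $\kappa_J\le15|J|\log(6d)+1$. Also $\log(e+b)=O(\Lambda)$. Apply Theorem 3. ∎

Theorem 3 also covers low-rank comparators. The $m\times n$ matrices of rank at most $k$ have $k(m+n)$ parameters and degree two. Giving this model weight $2^{-k-1}$ yields the analogue of Theorem 1 with penalty $O\big(\operatorname{rank}(u)(m+n)\log(2mn)/(\alpha T)\big)$.

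### 3.1. Proof of Lemma 4

By Lemma 1(a), every update factor is at least $1/2$. The $\omega_t$-average of the factors is one, because $w_t$ is the mean of $\omega_t$. So every $\omega_t$ is a probability vector. Put

$$a_t=\langle g_t,z-w_t\rangle,\qquad Y_t=\log(1-a_t/2).$$

The final weight of $z$ is at most one, and therefore

$$\sum_tY_t\le\log(1/\omega_1(z)). \tag{4}$$

Both $w_t$ and $z$ lie in $(1-\theta)K+\theta c_K$. By Lemma 2(a), $K$ contains the $\|\cdot\|_K$-ball of radius $\theta$ about each of them, so both are interior points. Lemma 1(c) gives $|a_t|\le2d/\theta\le(6d)^9$, and hence $|a_t|\le b$. Lemma 1(a) gives $a_t<1$ and

$$\ell(w_t;\xi_t)-\ell(z;\xi_t)\le h_t:=\log(1-a_t). \tag{5}$$

The factor $1/2$ in the update produces a term that absorbs the variance, as the midpoint losses of van der Hoeven et al. (2023) do. Indeed,

$$Y_t=\log\frac{1+e^{h_t}}2=\frac{h_t}2+\log\cosh\frac{h_t}2 .$$

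For every real $h$ we have $\log\cosh(h/2)\ge\min\{h^2,|h|\}/10$. For $|h|\le1$ this follows from $\log\cosh x\ge x^2/2-x^4/12$, and convexity extends it to $|h|\ge1$.

Next, $|Y_t|\le|h_t|$, because $1-a_t/2$ lies between $1$ and $1-a_t$. Also $|Y_t|\le\log(e+b)$. With $\lambda=1/(10\log(e+b))$ we obtain

$$\lambda Y_t^2\le\tfrac1{10}\min\{h_t^2,|h_t|\}\le Y_t-h_t/2.$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives $e^{-\lambda Y_t}\le1-\lambda h_t/2$. By (5), the expectation given the past satisfies

$$\mathbb E_{t-1}e^{-\lambda Y_t}\le\exp\left(-\tfrac\lambda2\big(\mathcal L(w_t)-\mathcal L(z)\big)\right).$$

Thus $\exp\big(\lambda\sum_t[\tfrac12(\mathcal L(w_t)-\mathcal L(z))-Y_t]\big)$ has expectation at most one. By Markov's inequality and (4), with probability at least $1-\delta/2$,

$$\sum_t\big(\mathcal L(w_t)-\mathcal L(z)\big)\le2\log\frac1{\omega_1(z)}+\frac2\lambda\log\frac2\delta.$$

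Divide by $\lceil T/2\rceil$ and use the convexity of $\mathcal L$. ∎

### 3.2. Proof of Theorem 4

Let $K\subseteq\mathcal W$ be a convex body, $x\in\mathbb B_K(1/4)$ and $u\in K$. By Lemmas 1(c) and 2(a), every oracle answer $g$ at $x$ satisfies

$$|\langle g,u-x\rangle|\le\tfrac43\big(d+\tfrac14\big)\le2d. \tag{6}$$

If $\Delta\ge1$, then $K=\mathcal W$ and no query is made. By (6), $\mathcal L(x)-\mathcal L(w_*)\le\langle\mu_x,x-w_*\rangle\le2d$ on $\mathbb B_K(1/4)$, so (3) holds. From now on, assume $\Delta<1$.

We need two facts about a single probe. The first is proved in Appendix A.3.

**Lemma 5** *Consider a probe of $K$ with level $\varepsilon$ and batch size $n$. Fix a test point $x$ and a point $u\in K$, and let $p=\exp(-n\varepsilon/(21d))$.*

*(a) If $u\in S(\varepsilon)$, then $\Pr[Q_x(u)>2\varepsilon]\le p$.*

*(b) If $\langle\mu_x,u-x\rangle>3\varepsilon$, then $\Pr[Q_x(u)\le2\varepsilon]\le p$.*

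**Lemma 6** *If a probe is not quiet, then $\operatorname{vol}K'\le\frac56\operatorname{vol}K$.*

**Proof** Use coordinates in which $c_K=0$ and $\|\cdot\|_K$ is the standard norm. The closed convex set $K'$ misses a point of norm at most $2r$. So there is a unit vector $\nu$ with $\langle\nu,u\rangle<2r$ for all $u\in K'$.

Since $\nu\in K$, the map $u\mapsto(1-2r)u+2r\nu$ sends $\{u\in K:\langle\nu,u\rangle\ge0\}$ into $K\setminus K'$. By Lemma 2(b), its image occupies at least a fraction $(1-\frac1{2d})^d/e\ge\frac1{2e}>\frac16$ of the volume of $K$. ∎

*Number of queries.* Since $\varepsilon_i<2$ and $\Gamma>7$, we have $n_i\le22d(\Gamma+2i)/\varepsilon_i$. The number of queries is therefore at most

$$2dN\cdot\frac{22d}{\Delta}\sum_{i\ge0}\frac{\Gamma+2i}{2^i}=\frac{1452d^4(2\Gamma+4)}{\Delta}\le\frac{4356d^4\Gamma}{\Delta}\le\frac T2 .$$

*Volumes of level sets.* For $t\in(0,1]$, convexity gives $w_*+t(S(\varepsilon)-w_*)\subseteq S(t\varepsilon)$. Since $e^{-\ell}$ is concave and nonnegative, $\ell((w_*+w)/2;\xi)\le\ell(w_*;\xi)+\log2$ for all $w\in\mathcal W$. Hence

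$$\operatorname{vol}S(t\varepsilon)\ge t^d\operatorname{vol}S(\varepsilon),\qquad\operatorname{vol}S(1)\ge2^{-d}\operatorname{vol}\mathcal W>0. \tag{7}$$

*Bad events.* Apply Lemma 5 conditionally on the history before each probe. In stage $i$ we have $p\le e^{-\Gamma-2i}$. A fixed point of $S(\varepsilon_i)$ belongs to $S(\varepsilon_{i'})$ for every $i'\ge i$. The probability that it has been removed by the end of stage $i$ is therefore at most

$$2dN\sum_{i'\ge i}e^{-\Gamma-2i'}\le3dNe^{-\Gamma-2i}. \tag{8}$$

We exclude three events.

1. One of $u$ and $w_*$ is removed. By (8), this has probability at most $6dNe^{-\Gamma}$.

2. For some $i$, more than half the volume of $S(\varepsilon_i)$ has been removed by the end of stage $i$. By Fubini's theorem, (8) bounds the expected fraction removed. Markov's inequality bounds the probability by $\sum_i6dNe^{-\Gamma-2i}\le7dNe^{-\Gamma}$.

3. In some probe of some stage $i$, a test point $x$ and a point $y=x\pm rf_l$ satisfy both $Q_x(y)\le2\varepsilon_i$ and $\langle\mu_x,y-x\rangle>3\varepsilon_i$. There are $4d^2$ pairs $(x,y)$ per probe, and each $y$ lies in the probed body. By Lemma 5(b), the probability is at most $5d^2Ne^{-\Gamma}$.

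The total is at most $18d^2Ne^{-\Gamma}=594d^4e^{-\Gamma}\le\delta/2$. Assume that none of the three events occurs. By the second, every output then has positive volume, and so has nonempty interior.

*What a quiet probe certifies.* Suppose that a probe in stage $i$ with input $K$ is quiet. For each test point $x$, all the points $x\pm rf_l$ lie in $\mathbb B_K(2r)\subseteq K'$. Since the third event is excluded,

$$|\langle\mu_x,f_l\rangle|\le3\varepsilon_i/r=12d\varepsilon_i\qquad\text{for all }l.$$

As $w_*\in K$, the Cauchy–Schwarz inequality gives

$$\mathcal L(x)-\mathcal L(w_*)\le\langle\mu_x,x-w_*\rangle\le12d^{3/2}\varepsilon_i\big(d+\tfrac14\big)\le15d^3\varepsilon_i.$$

The convex hull of the test points contains $\mathbb B_K(r/\sqrt d)$. Consequently,

$$\mathbb B_K\big(1/(4d^2)\big)\subseteq S(15d^3\varepsilon_i). \tag{9}$$

Together with $K\subseteq\mathbb B_K(d)$ and (7), this yields

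$$\operatorname{vol}K\le(4d^3)^d\operatorname{vol}S(15d^3\varepsilon_i)\le(120d^6)^d\operatorname{vol}S(\varepsilon_i/2). \tag{10}$$

*Every stage has a quiet probe.* We show by downward induction that the body entering stage $i$ has volume at most $(120d^6)^d\operatorname{vol}S(\varepsilon_i)$. For the first stage this follows from (7), because its level is at least one.

Suppose the claim holds for stage $i$ and no probe of that stage is quiet. By Lemma 6, the volume at the end of the stage is at most

$$(5/6)^{33d^2}(120d^6)^d\operatorname{vol}S(\varepsilon_i)<\tfrac12\operatorname{vol}S(\varepsilon_i).$$

Here we used $33\log(6/5)>6$ and $d\log(120d^6)\le6d^2-d$. This would be the second excluded event. So some probe of stage $i$ is quiet. The bodies only shrink, so (10) gives the claim for stage $i-1$.

In particular, stage $0$ has a quiet probe. Its input contains $u$ and satisfies (9) with $\varepsilon_0=\Delta$. This is (3). ∎

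## 4. A Lower Bound for Sparse Stochastic Exp-Concave Optimization

We prove Theorem 2 with one construction for each term, and use whichever gives the larger bound. Both follow familiar lines. The first is an unseen-outcome argument, of the kind Mourtada (2025) uses to show that $\log d\cdot\log(1/\delta)$ is necessary for discrete distributions. The second is the usual application of Fano's inequality to sparse regression.

**The confidence term.** Let $\mathcal W$ be the probability simplex and $\bar b=\min\{d,b_0\}$. For $\xi\in\{0,1,\dots,d\}$, define

$$\ell(w;0)=0,\qquad\ell(w;j)=-\alpha^{-1}\log(1+\bar bw_j)\quad(j\ge1).$$

These losses are $\alpha$-exp-concave, and $\alpha B\le\bar b$. Let $p=\log(1/\delta)/(4T)\le1/4$. Under $P_j$, the sample equals $j$ with probability $p$ and equals $0$ otherwise. The risk minimizer is the $j$th vertex, which is $1$-sparse.

Let $w^\circ$ be the learner's possibly random output when all samples are $0$. Some $j$ has $\mathbb Ew^\circ_j\le1/d$, so $w_j^\circ\le3/(2d)$ with probability at least $1/3$. Under $P_j$, all samples are $0$ with probability $(1-p)^T\ge e^{-2pT}=\sqrt\delta$. Thus, with probability at least $\sqrt\delta/3>\delta$, the excess risk is at least

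$$\frac p\alpha\log\frac{1+\bar b}{1+3\bar b/(2d)}\ge\frac p\alpha\log\max\left\{\frac87,\frac{2(1+\bar b)}5\right\}.$$

The inequality uses $d\ge2$ and $1\le\bar b\le d$. The right side is at least a constant times $\log(2+\bar b)\log(1/\delta)/(\alpha T)$.

**The sparsity term.** We may assume $s\log(ed/s)\ge120$, since otherwise the first construction suffices. Then $d\ge120$. The integer $k=\min\{s,\lfloor d/4\rfloor\}$ satisfies $k\log(d/k)\ge s\log(ed/s)/8$.

For $k\le d/4$, there is a set $V\subset\{0,1\}^d$ of vectors with exactly $k$ ones, with pairwise Hamming distances at least $k/2$, and with $\log|V|\ge\frac15k\log(d/k)$ (Massart, 2007, Lemma 4.10). In our case $\log|V|\ge3>4\log2$.

Let $\mathcal W$ be the unit $\ell_1$ ball. For $x\in\{\pm1\}^d$ and $y\in\{\pm1\}$, put

$$\ell(w;x,y)=\frac{(y-\langle w,x\rangle)^2}{8\alpha}.$$

As a function of $\langle w,x\rangle\in[-1,1]$, this loss has second derivative $1/(4\alpha)$ and first derivative at most $1/(2\alpha)$ in absolute value. So it is $\alpha$-exp-concave, and $\alpha B\le1$.

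Set $\rho^2=\log(d/k)/(20T)$. The assumption on $T$ gives $k\rho\le1$. For $v\in V\cup\{0\}$, let $P_v$ draw $x$ uniformly and then draw $y$ with conditional mean $\rho\langle v,x\rangle$. The minimizer is $\rho v$, and the excess risk of $w$ is $\|w-\rho v\|_2^2/(8\alpha)$. Moreover,

$$\mathrm{KL}(P_v^{T}\|P_0^{T})\le T\chi^2(P_v\|P_0)=Tk\rho^2\le\tfrac14\log|V|\qquad(v\in V).$$

By Fano's inequality, any rule for identifying a uniformly chosen $v\in V$ errs with probability at least $1-\frac14-\log2/\log|V|\ge\frac12$. Apply this to the rule that picks the $\rho v$ nearest to $\widehat w$. For some $v$, with probability at least $1/2$,

$$\mathcal L(\widehat w)-\mathcal L(w_*)\ge\frac{k\rho^2}{64\alpha}=\frac{k\log(d/k)}{1280\,\alpha T}.$$

This proves Theorem 2. ∎

## 5. Conclusions and Future Work

Exp-concavity and one subgradient per sample suffice for a high probability rate of order $1/T$ whose leading factor is $s\log(2d)/\alpha$. The rate is minimax optimal for $s\le d^{1-\gamma}$ in the range of Theorem 2.

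Two limitations remain. When $s$ is close to $d$, our upper and lower bounds differ by the factor $\log(2d)/\log(ed/s)$. In particular, for dense solutions we do not improve the rate of Puchkin and Zhivotovskiy (2023) on the losses they cover. The gap comes from the polynomial loss in Theorem 4. Also, Algorithm 1 economizes on samples and gradients but not on arithmetic, since it maintains exponentially many experts. It would be useful to identify conditions under which the same guarantee is attainable in polynomial time.

## Appendix A. Deferred Proofs for the Upper Bound

### A.1. Proof of Lemma 1

For $t\in(0,1)$, concavity of $e^{-f}$ and the subgradient inequality give

$$(1-t)e^{-f(x)}+te^{-f(u)}\le e^{-f(x+t(u-x))}\le e^{-f(x)}e^{-ta}.$$

Subtract $e^{-f(x)}$, divide by $te^{-f(x)}$, and let $t\downarrow0$. This proves (a).

For (b), the case $a=1$ forces $f(u)=\infty$. If $a<1$, then (a) gives

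$$f(u)-f(x)-a\ge-\log(1-a)-a=\int_0^a\frac{y}{1-y}\,dy\ge\frac{a^2}{2(1+b)}\ge\frac{a^2}{4b}.$$

For (c), apply the bound $a\le1$ to $u=x\pm rh/\|h\|$. ∎

### A.2. Proof of Lemma 3(a)

We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995). It states that $m\ge k\ge1$ polynomials of degree at most $q$ in $k$ real variables realize at most $(8eqm/k)^k$ sign vectors in $\{-1,0,1\}^m$. Hence $(8eqm)^k$ is a valid bound for all $m\ge1$ and $k\ge0$, since $3^m\le3^k$ when $m<k$.

In the coordinates of Step 2, we have $K\subseteq[-d,d]^d$. The cube containing $v\in K$ is determined by the signs of $v_l-i\tau$, for $1\le l\le d$ and integers $|i|\le d/\tau$. There are at most $3d^2/\tau$ of these affine functions. Composed with the parametrization of $U_j$, they become polynomials of degree at most $q_j$ in $k_j$ variables. The number of experts of model $j$ is therefore at most

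$$(24e\,q_jd^2/\tau)^{k_j}\le(6dq_j)^{14k_j}.$$

The total weight before normalization lies in $[1,2]$, and the claim follows. ∎

### A.3. Proof of Lemma 5

For one oracle answer $g$ at $x$, put $a=\langle g,u-x\rangle$ and $y=a+a^2/(16d)$. By (6), $|a|\le2d$, so $|y|\le9|a|/8$. With $\lambda=1/(21d)$, we have $|\lambda y|\le1$ and $\lambda y^2\le a^2/(16d)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$e^{\lambda y}\le1+\lambda\Big(a+\frac{a^2}{8d}\Big),\qquad e^{-\lambda y}\le1-\lambda a.$$

In case (a), Lemma 1(b) gives $\mathbb E[a+a^2/(8d)]\le\mathcal L(u)-\mathcal L(x)\le\varepsilon$. By independence, $\mathbb Ee^{\lambda nQ_x(u)}\le e^{\lambda n\varepsilon}$.

In case (b), $\mathbb Ea>3\varepsilon$, so $\mathbb Ee^{-\lambda nQ_x(u)}\le e^{-3\lambda n\varepsilon}$.

In both cases, Markov's inequality bounds the stated probability by $e^{-\lambda n\varepsilon}=p$. ∎
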